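# Completing Coherent Matrices with the Best Convex Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Nuclear norm minimization needs about $\mu n$ uniformly sampled elements to complete an $n\times n$ matrix of bounded rank and coherence $\mu$. With a near-linear budget, it must sample some elements with probability about $\mu/n$, as leveraged sampling does. The known proofs that other methods do no better rely on sparse singular vectors. They do not apply to many natural coherent matrices, including power-law matrices.

We determine, up to logarithmic factors, what an arbitrary convex regularizer can achieve on well-conditioned matrices of bounded rank whose row and column spaces contain no nearly sparse vector. Every convex regularizer, used with any sampling scheme of expected size $m$ and largest inclusion probability $p_{\max}$, requires $m\,p_{\max}=\Omega(\mu)$. We construct norms that attain this tradeoff at every point between leveraged and uniform sampling. In particular, the optimal number of uniform samples is $\sqrt\mu\,n$, so the nuclear norm is polynomially suboptimal.

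We also give a semidefinite regularizer of polynomial size that needs only about $\mu^{2/3}n$ uniform samples, and we find the optimal sampling exponent of norm minimization on power-law matrices.

## 1. Introduction

The cost of completing a low-rank matrix is usually expressed through its leverage scores, whose maximum is the coherence $\mu$. For bounded rank, nuclear norm minimization succeeds from $\tilde O(\mu n)$ uniform samples, where a tilde hides powers of $\log n$. Chen, Bhojanapalli, Sanghavi and Ward (2015) showed that $\tilde O(n)$ samples suffice if each element is observed with probability proportional to the sum of its row and column leverage scores. The convex program stays the same, and the heaviest rows are sampled at rate about $\mu/n$.

Chen et al. also proved that this rate is necessary for a family of block-diagonal matrices. There, a row with a large leverage score belongs to a small block, and a sampler that neglects the block loses information. Their experiments use a different kind of coherent matrix: a product of Gaussian factors whose rows and columns are rescaled by a power law. Rescaling does not affect whether a low-rank completion is unique. So when nuclear norm minimization fails on these matrices, the cause need not be a lack of information. It could be the choice of the nuclear norm, or it could be the use of a convex regularizer at all.

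**In this paper** we show that each cause accounts for a factor $\sqrt\mu$. We work with *spread* matrices (Definition 1), which may be highly coherent but have no nearly sparse vectors in their row and column spaces. For fixed rank and conditioning, the results are as follows.

1. Every convex regularizer and every sampling scheme must satisfy $m\,p_{\max}=\Omega(\mu)$ (Theorem 3 and Corollary 4). The scheme may depend on the matrix in any way, and its observations may be correlated. Hence no regularizer can lower the peak rate of leveraged sampling by more than logarithmic factors while keeping a near-linear budget.

2. The whole tradeoff is attained up to logarithmic factors (Theorem 5). Under uniform sampling the best convex regularizer needs $\tilde\Theta(\sqrt\mu\,n)$ elements, whereas the nuclear norm needs $\Omega(\mu n)$.

3. A norm given by a semidefinite program of polynomial size succeeds from $\tilde O(\mu^{2/3}n)$ uniform samples (Theorem 6).

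4. For randomly permuted power-law matrices with exponent $\alpha\in(0,1)$, the best norm needs $n^{1+\alpha+o(1)}$ uniform samples to reach failure probability $n^{-10}$. The nuclear norm needs at least $n^{\min\{1+2\alpha,2\}-o(1)}$ (Theorem 7).

The lower bound compares two estimates of how much a regularizer grows when one row and one column are scaled up. The upper bounds use convex hulls of low-rank matrices that are normalized by an entrywise penalty of nearly linear growth. The usual spectral norm condition on the dual certificate is then replaced by a bilinear inequality that charges small coordinates quadratically and large ones linearly.

## 2. Related Work

*Exact completion and its limits:* Exact recovery by the nuclear norm originates with Candès and Recht (2009). Candès and Tao (2010) proved a lower bound of order $\mu nr\log n$ for uniform sampling. Following Ding and Chen (2020), this order was attained by Hariri (2026a) and Yan et al. (2026). Hariri (2026b) also determined the minimax rates when the leverage scores are known. These lower bounds hold for all decoders, so they cannot detect an obstruction that is specific to convex regularization.

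*Adapting to the data:* Two-phase sampling (Chen et al., 2015; Eftekhari, Wakin and Ward, 2018) and learned row weights (Wang, Zhang and Zhang, 2014) handle coherence by estimating it. Cosse and Demanet (2018) complete rank-one matrices with a lifted relaxation in which the observed constraints are multiplied by further variables. Our lower bounds concern a regularizer that is fixed before the data are seen. They do not cover learned weights or such lifted constraints.

*Optimal convex regularization:* Traonmilin, Gribonval and Vaiter (2021) prove that the nuclear norm is the best convex regularizer for low-rank recovery under criteria based on restricted isometry. We use the reduction from convex functions to gauges that appears in their work. Barriers for convex penalties are known for simultaneously structured models (Oymak et al., 2015) and for Gaussian regression (Celentano and Montanari, 2022).

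*Other norms:* Our first construction is an atomic norm (Chandrasekaran et al., 2012). Bounds on the rows of the factors also appear in the local max norms of Foygel, Srebro and Salakhutdinov (2012) and the incoherent tensor norms of Yuan and Zhang (2017). The new ingredient here is the non-Euclidean normalization of the atoms. Relaxing an atomic norm by sums of squares follows work on tensor completion by Barak and Moitra (2016) and Potechin and Steurer (2017).

### 2.1 Organization

Section 3 states the tradeoff and the two constructions. Section 4 treats power-law matrices. The proofs are in Appendices A–D, and Appendix E states the probabilistic inequalities they use.

## 3. Main Results

Let $n\ge3$. For a convex function $f:\mathbb R^{n\times n}\to\mathbb R$, consider
$$
\min_X\ f(X)\quad\text{s.t.}\quad X_{ij}=M_{ij}\ \text{ for }(i,j)\in\Omega. \tag{1}
$$
We say that $f$ *recovers* $M$ from $\Omega$ if $M$ is the unique minimizer. The function $f$ may depend on a class of matrices and on the sampling scheme. It may not depend on the particular $M$ or on the realized $\Omega$.

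If $M=U\Sigma V^\top$ is a rank-$r$ SVD, the leverage scores are $\mu_i=\frac nr\|U^\top e_i\|_2^2$ and $\nu_j=\frac nr\|V^\top e_j\|_2^2$. Each of the two lists sums to $n$.

**Definition 1 (Spread Matrices).** For $1\le\mu\le n/r$ and $\kappa\ge1$, let $\mathcal S(r,\mu,\kappa)$ be the set of $n\times n$ matrices of rank $r$ such that all leverage scores are at most $\mu$, $\sigma_1/\sigma_r\le\kappa$, and
$$
\|x\|_1\ge \sqrt n\,\|x\|_2/\kappa\quad\text{for every $x$ in the row space or the column space.}
$$

**Definition 2 (Sampling Scheme).** A sampling scheme for a class assigns to each matrix $M$ in the class an arbitrary distribution of $\Omega$. Its *budget* and *peak rate* are
$$
m=\sup_M\mathbb E|\Omega|,\qquad p_{\max}=\sup_{M,i,j}\mathbb P\big[(i,j)\in\Omega\big].
$$

The lower bound needs only rescalings of a single matrix. Write $D_u$ for the diagonal matrix with diagonal $u$. For $H\ge2$, let $\mathcal U_H$ be the set of vectors $u$ with $1\le|u_i|\le H$ for all $i$, and $|u_i|>2$ for at most one $i$.

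**Theorem 3.** *Let $M_0$ be any $n\times n$ matrix with no zero row. Suppose that, under some sampling scheme, a convex function $f$ recovers each matrix in*
$$
\{\lambda D_uM_0D_v:\ \lambda>0,\ u,v\in\mathcal U_H\}
$$
*with probability at least $1/2$. Then*
$$
m\,p_{\max}\ \ge\ \tfrac1{32}\min\{(H-1)^2,\,n\}.
$$

**Corollary 4.** *Let $8\le\mu\le n/r$ and $\kappa\ge5\sqrt r$. If a convex function recovers each matrix in $\mathcal S(r,\mu,\kappa)$ with probability at least $1/2$, then $m\,p_{\max}\ge\mu/256$. In particular, uniform sampling requires $m\ge\sqrt\mu\,n/16$.*

Three comments put these bounds in context.

**(A)** If $m=\tilde O(n)$, then $p_{\max}=\tilde\Omega(\mu/n)$, which is the peak rate of leveraged sampling. Unlike the necessity theorem of Chen et al., this conclusion does not assume independent observations or location invariance.

**(B)** The hard matrices can be easy for other methods. When $M_0$ is the all-ones matrix, they have rank one and no zero element. They can then be completed by propagating ratios as soon as the bipartite graph $\Omega$ is connected. This takes $O(n\log n)$ uniform samples for every $H$.

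**(C)** For the nuclear norm, a larger budget does not permit a smaller peak rate. For every $M$ and every row $i$,
$$
\mathbb P[\text{the nuclear norm recovers }M]\le np_{\max}/\mu_i. \tag{2}
$$
Indeed, recovery gives a subgradient $Y$ supported on $\Omega$ with $\|Y\|\le1$ and $YV=U$. By Cauchy–Schwarz, $\mu_i\le\sum_{j:(i,j)\in\Omega}\nu_j$. The right side has mean at most $np_{\max}$, so Markov's inequality gives (2).

### 3.1 Attaining the Tradeoff

**Theorem 5.** *There is a universal constant $C$ such that the following holds with $\Lambda=(2r\kappa\log n)^C$. For every $1\le d\le\sqrt\mu$ there is a norm $f$, depending only on $n,r,\mu,\kappa,d$, with this property. If $M\in\mathcal S(r,\mu,\kappa)$ and its elements are observed independently with probabilities*
$$
p_{ij}\ \ge\ \min\Big\{\frac{\Lambda d\,(1+\mu_i+\nu_j)}n,\ \ \frac{\Lambda\mu}{dn},\ \ 1\Big\}, \tag{3}
$$
*then $f$ recovers $M$ with probability at least $1-n^{-10}$.*

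With equality in (3), we have $m\le3\Lambda dn$ and $p_{\max}\le\Lambda\mu/(dn)$. Hence $m\,p_{\max}\le3\Lambda^2\mu$, which matches Corollary 4. The choice $d=1$ is essentially leveraged sampling. The choice $d=\sqrt\mu$ is uniform sampling with $m\le\Lambda\sqrt\mu\,n$, and it needs no knowledge of the individual leverage scores. We have not optimized the dependence on $r$ and $\kappa$.

### 3.2 A Semidefinite Regularizer

We do not know how to evaluate the norm of Theorem 5 efficiently. A relaxation keeps part of its advantage.

**Theorem 6.** *There are a universal constant $C$ and a norm $f$, depending only on $n,r,\mu,\kappa$, for which (1) is a semidefinite program of size $n^{O(r)}$ and the following holds. If $M\in\mathcal S(r,\mu,\kappa)$ and its elements are observed independently with probabilities*
$$
p_{ij}\ge\min\big\{(2r\kappa\log n)^{Cr}\mu^{2/3}/n,\ 1\big\},
$$
*then $f$ recovers $M$ with probability at least $1-n^{-10}$.*

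By (2), this is a polynomial improvement over the nuclear norm whenever $r$ and $\kappa$ are fixed and the coherence is a positive power of $n$. Whether a tractable regularizer can reach the exponent $1/2$ remains open.

## 4. Power-Law Matrices

Let $M^\circ=DG_1G_2^\top D$, where $G_1,G_2\in\mathbb R^{n\times r}$ have independent standard Gaussian elements and $D$ is diagonal with $D_{ii}=i^{-\alpha}$. This is the model in the experiments of Chen et al. Let $M$ be obtained from $M^\circ$ by independent uniform permutations of the rows and the columns, so that the regularizer cannot know where the heavy ones are.

**Theorem 7.** *Fix $r$, $\alpha\in(0,1)$ and $\gamma\in(0,2)$. Observe each element of $M$ independently with probability $n^{\gamma-2}$. For large $n$, with probabilities taken over both $M$ and $\Omega$:*

1. *If $\gamma>1+\alpha$, some norm recovers $M$ with probability at least $1-n^{-10}$.*
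2. *If $\gamma<1+\alpha$, every norm fails to recover $M$ with probability at least $n^{-3}$.*
3. *If $\gamma<1+2\alpha$, the nuclear norm recovers $M$ with probability $o(1)$.*

At $\alpha=1/2$, for example, the nuclear norm needs $n^{2-o(1)}$ elements and the best norm needs $n^{3/2+o(1)}$. Part 2 is an average-case statement, so it also applies to norms drawn at random independently of the data.

## Appendix A. Proof of Theorem 3 and Corollary 4

We first reduce to a sign-invariant seminorm. We then show that scaling up one row and one column multiplies it by at most $1+O(p_{\max})$, and that for some row and column the factor is at least $1+\Omega(H^2/m)$. Write $p=p_{\max}$.

**Reduction to a seminorm.** Put $\hat f(X)=\max_{s,t\in\{\pm1\}^n}f(D_sXD_t)$. Given $M$ in the class, fix $s,t$ attaining this maximum at $M$, and sample $M$ with the distribution assigned to $D_sMD_t$. If $f$ recovers $D_sMD_t$, then every feasible $X\ne M$ satisfies
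$$
\hat f(X)\ge f(D_sXD_t)>f(D_sMD_t)=\hat f(M).
$$
We may therefore assume that $f$ is invariant under sign changes of rows and columns.

Recovery now requires an observation in every row, because an unobserved row could be negated. Thus $m\ge n/2$, and the theorem holds if $p>1/8$. Assume from now on that $p\le1/8$.

Let $N$ be the gauge of $\{X:f(X)\le f(0)+1\}$. It is a sign-invariant seminorm, and we claim that it is positive on the class. If $N(M)=0$ and $M_{ij}\ne0$, averaging over signs gives $N(e_ie_j^\top)=0$. Then $f$ is constant along every line in direction $e_ie_j^\top$, so recovery requires $(i,j)\in\Omega$. This contradicts $p\le1/8$.

Scale $M$ so that $N(M)=1$, and hence $f(M)=f(0)+1$. Whenever $f$ recovers $M$, the matrix $M$ minimizes $N$ over the feasible set. So $N$ has a subgradient $Y$ at $M$ that is supported on $\Omega$.

Define $g(u,v)=N(D_uM_0D_v)$, and let $Q$ be the entrywise product of $Y$ and $M_0$. We have shown that for each $u,v\in\mathcal U_H$, with probability at least $1/2$, there is a matrix $Q$ supported on $\Omega$ such that
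$$
x^\top Qy\le g(x,y)\ \text{ for all }x,y,\qquad u^\top Qv=g(u,v). \tag{4}
$$
Set $a_i=u_i(Qv)_i$ and $b_j=v_j(Q^\top u)_j$. Each list sums to $g(u,v)$. Negating one coordinate of $u$ or $v$ in (4) shows that $a_i,b_j\ge0$.

**The peak rate limits growth.** Let $\Omega_i=\{j:(i,j)\in\Omega\}$. Negating $u_i$ and all $v_j$ with $j\in\Omega_i$ changes $u^\top Qv$ by $2a_i-2\sum_{j\in\Omega_i}b_j$, and leaves $g$ unchanged. Therefore
$$
a_i\le\sum_{j\in\Omega_i}b_j. \tag{5}
$$
Suppose that $g$ is differentiable at $(u,v)$. Then (4) gives $Qv=\nabla_ug$ and $Q^\top u=\nabla_vg$, so $a$ and $b$ do not depend on $\Omega$. The right side of (5) is nonnegative and has mean at most $p\,g(u,v)$. Since (5) holds with probability at least $1/2$, we get $a_i\le2p\,g(u,v)$. By (4),
$$
g(u-u_ie_i,v)\ge(1-2p)\,g(u,v). \tag{6}
$$
The function $g$ is locally Lipschitz, hence differentiable almost everywhere, and $\mathcal U_H$ is the closure of its interior. So (6) holds for all $u,v\in\mathcal U_H$. The same argument applies to columns.

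**The budget forces growth.** Take $u=v=\mathbf 1$ in (4). By Markov's inequality, some realization has both a matrix $Q$ and $|\Omega|\le4m$. The elements of $Q$ sum to $g(\mathbf 1,\mathbf 1)$, so $Q_{kl}\ge g(\mathbf 1,\mathbf 1)/(4m)$ for some $(k,l)$. Put $x=\mathbf 1+(H-1)e_k$ and $y=\mathbf 1+(H-1)e_l$. Since $a_k,b_l\ge0$,
$$
g(x,y)\ge x^\top Qy\ge\Big(1+\frac{(H-1)^2}{4m}\Big)g(\mathbf 1,\mathbf 1).
$$
Setting a coordinate to zero cannot increase $g$, by convexity and sign invariance. Applying (6) to row $k$ and then to column $l$ therefore gives $g(\mathbf 1,\mathbf 1)\ge(1-2p)^2g(x,y)$. Hence
$$
\frac{(H-1)^2}{4m}\le(1-2p)^{-2}-1\le8p.\qquad\blacksquare
$$

**Proof of Corollary 4.** Partition $[n]$ into $r$ blocks of size at least $n/(2r)$. Let $M_0$ be the orthogonal projection onto the vectors that are constant on each block, and let $H=\sqrt{\mu/2}$.

Every $x$ in the range of $M_0$ has $\|x\|_\infty^2\le(2r/n)\|x\|_2^2$, and hence $\|x\|_1\ge\sqrt{n/(2r)}\,\|x\|_2$. For $u\in\mathcal U_H$ it follows that
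$$
\|x\|_2^2\le\|D_ux\|_2^2\le5\|x\|_2^2,\qquad \|D_ux\|_\infty^2\le\frac{\mu r}n\|D_ux\|_2^2,\qquad \|D_ux\|_1\ge\sqrt{\frac n{10r}}\,\|D_ux\|_2 .
$$
The nonzero singular values of $D_uM_0D_v$ thus lie in $[1,5]$, and the class in Theorem 3 is contained in $\mathcal S(r,\mu,\kappa)$. Finally, $(H-1)^2\ge\mu/8$, and uniform sampling has $p_{\max}=m/n^2$. $\blacksquare$

## Appendix B. Proof of Theorem 5

We prove a statement about factorizations that also covers power-law matrices. After defining the norm, we give an optimality condition, construct a dual certificate, and validate it using two concentration lemmas.

Fix $1\le\tau\le H\le n$ and $K\ge\max\{2,r,\log n\}$. For $A\in\mathbb R^{n\times r}$ with rows $A_i$, define the *heights* $h_i=\max\{1,\|A_i\|_2\}$, and put $\bar h_i=\min\{h_i,\tau\}$. Call $A$ *bounded* if
$$
\max_ih_i\le H,\qquad\sum_ih_i\bar h_i\le Kn.
$$
The *core* of $A$ is $\{i:h_i\le K\}$. A bounded $A$ is *regular* if the Gram matrix $\sum_{i\in\mathrm{core}}A_iA_i^\top$ has least eigenvalue at least $n/K$. For a second factor $B$ we write $k_j,\bar k_j$ in place of $h_i,\bar h_i$, and we put $\omega_{ij}=\max\{\bar h_i,\bar k_j\}$.

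**Proposition 8.** *There are a universal constant $C_0$ and a norm $f$, depending only on $n,r,H,\tau,K$, with the following property. Let $A,B$ be regular and $L=K^{C_0}$. Observe the elements of $M=AB^\top$ independently with probabilities $p_{ij}\ge\min\{1,q_{ij}\}$, where*
$$
q_{ij}=\frac{LH}{n\tau}\,\omega_{ij}^2 .
$$
*Then $f$ recovers $M$ with probability at least $1-n^{-15}$.*

To deduce Theorem 5, scale $M$ so that $\sigma_1=n$ and take
$$
A=U\Sigma/\sqrt n,\quad B=\sqrt n\,V,\quad H=\sqrt{r\mu},\quad\tau=H/d,\quad K=4r\kappa^4\log n. \tag{7}
$$
Then $h_i^2\le\max\{1,r\mu_i\}$ and $\sum_ih_i^2\le2rn$, so $A$ is bounded. For a unit vector $z$, Definition 1 gives $\|Az\|_1\ge n/\kappa^2$. The rows outside the core contribute at most $2rn/K\le n/(2\kappa^2)$ to this sum. By Cauchy–Schwarz, the core part of $Az$ has squared norm at least $n/(4\kappa^4)$. Hence $A$ is regular, and so is $B$. Finally,
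$$
nq_{ij}\le Lr\min\{d(1+\mu_i+\nu_j),\ \mu/d\},
$$
so (3) suffices.

We now prove the proposition. The notation $a\lesssim b$ means $a\le K^Cb$ for a universal $C$ that does not depend on $C_0$. It absorbs constants and powers of $r$ and $\log n$. The exponent $C_0$ is chosen last. *With high probability* (w.h.p.) means with probability at least $1-n^{-20}$, and fewer than twenty such events are used.

**The norm.** Let $\psi$ be the even, convex, continuously differentiable function with $\psi(0)=0$ and
$$
\psi''(t)=\frac{\tau}{\tau+\lfloor|t|\rfloor}\quad\text{for }t\notin\mathbb Z,
$$
and set $\Psi(X)=\frac1n\sum_{i,j}\psi(X_{ij})$. Put $g_{ij}=\min\{h_ik_j,\tau\}$. Since $|M_{ij}|\le h_ik_j\le n^2$,
$$
|\psi'(M_{ij})|\lesssim g_{ij},\qquad\omega_{ij}\le g_{ij}\le\bar h_i\bar k_j .
$$
The pseudoinverses of the core submatrices give matrices $A^*,B^*\in\mathbb R^{n\times r}$, supported on the cores, with
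$$
A^\top A^*=B^\top B^*=I,\qquad |A^*_{ia}|,\ |B^*_{ja}|\lesssim1/n. \tag{8}
$$
Since $A^{*\top}MB^*=I$, the average of the $|M_{ij}|$ is $\gtrsim1$. Jensen's inequality then gives $\Psi(M)\ge\Psi_0$, where $\Psi_0=n/K^C$ for a universal $C$. In the other direction, $\Psi(M)\lesssim\frac1n\sum_{i,j} h_ik_jg_{ij}\lesssim n$.

An *atom* is a matrix $M'=A'B'^\top$ with $A',B'$ bounded and $\Psi(M')\le\Psi_0$. The atoms form a compact symmetric set that contains a positive multiple of each $e_ie_j^\top$. Let $f$ be the norm whose unit ball is their convex hull.

Choose $\lambda\in(0,1]$ with $\Psi(\lambda M)=\Psi_0$. Convexity gives $\lambda\ge\Psi_0/\Psi(M)\gtrsim1$. Replace $A$ by $\lambda A$ and $A^*$ by $A^*/\lambda$, keeping the original heights and core. Recovery by a norm is unaffected by scaling, and the bounds above still hold. So we may assume that $M$ is an atom and $\Psi(M)=\Psi_0$.

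**Optimality condition.** For an atom $M'$, put $E=M'-M$ and
$$
\Delta_{ij}=\psi(M'_{ij})-\psi(M_{ij})-\psi'(M_{ij})E_{ij},\qquad\Delta_i=\frac1n\sum_j\Delta_{ij},\qquad\Delta=\sum_i\Delta_i .
$$
Because $\psi''(t)\ge\tau/(\tau+|t|)$,
$$
\Delta_{ij}\ge\frac{\tau E_{ij}^2}{2(\tau+|M_{ij}|+|E_{ij}|)}. \tag{9}
$$

**Lemma 9.** *Suppose that $Y=\nabla\Psi(M)+W$ is supported on $\Omega$, that $\langle W,M\rangle=0$, and that $\langle W,M'\rangle\le\Delta/2$ for every atom $M'$. Then $f$ recovers $M$.*

*Proof.* By (9) and boundedness of the atoms, there is a number $c_n>0$ such that every atom satisfies
$$
\langle Y,M'-M\rangle=\Psi(M')-\Psi_0-\Delta+\langle W,M'\rangle\le-\Delta/2\le-c_n\|M'-M\|_F^2 .
$$
By convexity, $\langle Y,X-M\rangle\le-c_n\|X-M\|_F^2$ on the whole unit ball. A feasible $X$ with $f(X)\le f(M)\le1$ makes the left side zero, so $X=M$. $\blacksquare$

**Constructing the dual certificate.** Let $\delta_{ij}$ be the indicator of $(i,j)\in\Omega$. For a fixed array $\xi$ with $|\xi_{ij}|\lesssim g_{ij}$, define
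$$
W[\xi]_{ij}=\Big(\frac{\delta_{ij}}{p_{ij}}-1\Big)\frac{\xi_{ij}}n,\qquad b_{ij}=\frac{g_{ij}}{nq_{ij}},\qquad v_{ij}=\frac{g_{ij}^2}{n^2q_{ij}} .
$$
The elements of $W[\xi]$ are independent and centered. They have magnitude $\lesssim b_{ij}$ and variance $\lesssim v_{ij}$, and they vanish when $p_{ij}=1$.

Put $W^0=W[\psi'(M)]$, with $\psi'$ applied entrywise. Then $\nabla\Psi(M)+W^0$ is supported on $\Omega$. The next lemma corrects $W^0$ so that it annihilates both factors. It holds for any arrays $g\ge\omega$ and $q$ that satisfy its hypothesis, with $|\psi'(M_{ij})|\lesssim g_{ij}$. We use it again in Appendix C.

**Lemma 10.** *Suppose that for every $i$,*
$$
\max_jk_jb_{ij}\lesssim\bar h_i/L,\qquad\sum_jk_j^2v_{ij}\lesssim\bar h_i^2/L, \tag{10}
$$
*and likewise with rows and columns exchanged. Then w.h.p. there is a matrix $W^1$ with*
$$
|W^1_{ij}|\lesssim L^{-1/2}\,\frac{\delta_{ij}\,\omega_{ij}}{np_{ij}}
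$$
*such that $W=W^0+W^1$ satisfies $A^\top W=0$ and $WB=0$.*

To check (10), put $d=H/\tau$ and $\rho_{ij}=g_{ij}/\omega_{ij}$. Then
$$
b_{ij}=\frac{\rho_{ij}}{Ld\,\omega_{ij}},\qquad v_{ij}=\frac{\rho_{ij}^2}{nLd},\qquad\rho_{ij}\le\min\Big\{\bar h_i,\ \bar k_j,\ \frac\tau{\omega_{ij}}\Big\}. \tag{11}
$$
Both parts of (10) follow from (11) and $k_j\le d\,\bar k_j$. Our certificate is $Y=\nabla\Psi(M)+W$.

**Concentration.** Put $w_i=\max\{h_i,\tau\}$ and $\hat w_j=\max\{k_j,\tau\}$. Define the costs
$$
c(x)=\sum_i\min\{x_i^2/w_i,\ |x_i|\},\qquad\hat c(y)=\sum_j\min\{y_j^2/\hat w_j,\ |y_j|\}.
$$

**Lemma 11.** *Let $R$ be an $n\times n$ matrix with independent centered elements such that*
$$
|R_{ij}|,\qquad n\,\mathbb ER_{ij}^2,\qquad\sum_iw_i\,\mathbb ER_{ij}^2,\qquad\sum_j\hat w_j\,\mathbb ER_{ij}^2
$$
*are all $\lesssim1/(LH)$. Fix $H\le H_1\lesssim H$ and $n_1\lesssim n$. Then w.h.p.*
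$$
|x^\top Ry|\lesssim L^{-1/2}\big(c(x)+\hat c(y)\big)
$$
*simultaneously for all $x,y$ with $\ell_\infty$ norm at most $H_1$ and $\ell_1$ norm at most $n_1$.*

The lemma applies to $R=W[\xi]/\tau$. Indeed, (11) gives $\rho_{ij}\le\omega_{ij}$ and $\rho_{ij}^2\le\tau$. It also gives $w_i\rho_{ij}^2\le\tau h_i\bar h_i$, using $\rho_{ij}\le h_i$ when $h_i\le\tau$ and $\rho_{ij}\le1$ otherwise.

**Validating the optimality condition.** Fix an atom $M'=A'B'^\top$, with heights $h_i',k_j'$. Call $x$ and $y$ *admissible* if $|x_i|\lesssim h_i+h'_i$ and $|y_j|\lesssim k_j+k'_j$. Since $\bar h_ih_i'\le\bar h_ih_i+\bar h_i'h_i'$, an admissible $x$ satisfies
$$
\|x\|_\infty\lesssim H,\qquad\|x\|_1\le\sum_i\bar h_i|x_i|\lesssim n,\qquad\tau c(x)\le\sum_i|x_i|\min\{|x_i|,\tau\}\lesssim n. \tag{12}
$$
By Cauchy–Schwarz and the identity $\bar h_iw_i=\tau h_i$,
$$
\Big(\sum_i\bar h_i|x_i|\Big)^2\le c(x)\sum_i\bar h_i^2\max\{w_i,|x_i|\}\lesssim n\tau c(x). \tag{13}
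$$
The same bounds hold for $y$. Lemma 10 and $\omega_{ij}\le\bar h_i\bar k_j$ give
$$
|x^\top W^1y|\lesssim L^{-1/2}\Big(|x|^\top W[\omega]\,|y|+\frac1n\sum_i\bar h_i|x_i|\sum_j\bar k_j|y_j|\Big).
$$
Apply Lemma 11 to $W^0/\tau$ and $W[\omega]/\tau$, and use (13). On the resulting events, for all atoms and all admissible vectors,
$$
|x^\top Wy|\lesssim L^{-1/2}\,\tau\big(c(x)+\hat c(y)\big). \tag{14}
$$

We apply (14) to the elements of two $r\times r$ matrices,
$$
Z=A'^\top WB',\qquad\tilde Z=(EB^*)^\top W(E^\top A^*).
$$
The columns of $A'$ and $B'$ are admissible, so (12) gives $\|Z\|\lesssim L^{-1/2}n$.

Now let $x$ be a column of $EB^*$. By (8), $|x_i|\lesssim\frac1n\sum_{j\in\mathrm{core}}|E_{ij}|$, so $x$ is admissible. For $j$ in the core, $|M_{ij}|\le Kh_i$. Thus (9) gives $\Delta_{ij}\gtrsim\tau\chi_i(E_{ij})$, where $\chi_i(t)=t^2/(w_i+|t|)$. The function $\chi_i$ is even and convex, and $\chi_i(st)\le s^2\chi_i(t)$ for $s\ge1$. Jensen's inequality therefore yields $\tau\chi_i(x_i)\lesssim\Delta_i$, and summing gives $\tau c(x)\lesssim\Delta$. The columns of $E^\top A^*$ are treated in the same way. Hence $\|\tilde Z\|\lesssim L^{-1/2}\Delta$.

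Put $P=A^{*\top}A'$, $Q=B^{*\top}B'$ and $S=PQ^\top$. Then $EB^*=A'Q^\top-A$ and $E^\top A^*=B'P^\top-B$. Since $W$ annihilates $A$ and $B$,
$$
\langle W,M'\rangle=\operatorname{tr}Z,\qquad QZP^\top=\tilde Z,\qquad S-I=A^{*\top}(EB^*). \tag{15}
$$
The last identity, together with (8) and (13), gives $\|S-I\|^2\lesssim\Delta/n$. There are two cases.

- If $\|S-I\|\le1/2$, then $P$ and $Q$ are invertible and $\operatorname{tr}Z=\operatorname{tr}(\tilde ZS^{-\top})$. We use the bound on $\tilde Z$.
- Otherwise $\Delta\gtrsim n$, and we use the bound on $Z$.

In both cases $|\langle W,M'\rangle|\lesssim L^{-1/2}\Delta$. For $C_0$ large enough, Lemma 9 applies. This proves Proposition 8. $\blacksquare$

### B.1 Proof of Lemma 10

We show that sampling preserves a weighted $\ell_1$ norm on the space $T=\{XB^\top+AX'^\top\}$, and then dualize. The symmetrization step is the standard one for $\ell_1$ embeddings (Talagrand, 1990; Cohen and Peng, 2015). Put
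$$
|F|_\omega=\sum_{i,j}\frac{\omega_{ij}}n|F_{ij}|,\qquad|F|_\Omega=\sum_{i,j}\frac{\delta_{ij}\omega_{ij}}{np_{ij}}|F_{ij}| .
$$
Let $\mathcal V$ consist of the matrices $\pm e_i(Be_a)^\top/\bar h_i$ and $\pm(Ae_a)e_j^\top/\bar k_j$, of which there are at most $4nr$.

By (8), each $F\in T$ equals $XB^\top+AX'^\top$ with $X=FB^*$ and $X'^\top=A^{*\top}F-(A^{*\top}X)B^\top$. Moreover,
$$
\|X_i\|_1\lesssim\frac1n\sum_j|F_{ij}|,\qquad\|X'_j\|_1\lesssim\frac1n\sum_i|F_{ij}|+\frac{k_j}n|F|_\omega .
$$
Hence $\sum_i\bar h_i\|X_i\|_1+\sum_j\bar k_j\|X_j'\|_1\lesssim|F|_\omega$. In other words,
$$
F\in K^C|F|_\omega\operatorname{conv}\mathcal V. \tag{16}
$$

For $F\in\mathcal V$, hypothesis (10) gives $\max_{i,j} b_{ij}|F_{ij}|\lesssim1/L$ and $\sum_{i,j} v_{ij}F_{ij}^2\lesssim1/L$. By Bernstein's inequality, w.h.p. $|\langle W^0,F\rangle|\lesssim L^{-1/2}$ on $\mathcal V$.

Next let $\Xi=\sup_{F\in\operatorname{conv}\mathcal V}\big||F|_\Omega-|F|_\omega\big|$, and let $\theta=\sqrt L/K^C$ with $C$ large. Facts (E3) and (E1) of Appendix E give, with independent uniform signs $s_{ij}$,
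$$
\mathbb Ee^{\theta\Xi}\le\sum_{F\in\mathcal V}\mathbb E\exp\Big(4\theta\sum_{p_{ij}<1}s_{ij}\frac{\delta_{ij}\omega_{ij}}{np_{ij}}F_{ij}\Big)\le4enr .
$$
So w.h.p. $\Xi\lesssim L^{-1/2}$.

By (16), every $F\in T$ now satisfies $|F|_\Omega\ge\frac12|F|_\omega$, and therefore $|\langle W^0,F\rangle|\lesssim L^{-1/2}|F|_\Omega$. By Hahn–Banach, the functional $-\langle W^0,\cdot\rangle$ on $T$ extends to a functional $\langle W^1,\cdot\rangle$ that obeys the same bound on all matrices. Testing it on $e_ie_j^\top$ gives the bound on $W^1_{ij}$. Finally, $W^0+W^1$ is orthogonal to $T$, as required. $\blacksquare$

### B.2 Proof of Lemma 11

We separate small and large coordinates, in the spirit of Friedman, Kahn and Szemerédi (1989). Write $x=x^s+x^b$, where $x^s$ keeps the coordinates with $|x_i|\le w_i$. Then $c(x)=\sum_i(x_i^s)^2/w_i+\|x^b\|_1$. Split $y$ in the same way, so that
$$
x^\top Ry=x^{s\top}Ry^s+x^\top Ry^b+x^{b\top}Ry^s .
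$$
By (E2), w.h.p. $\|D_w^{1/2}RD_{\hat w}^{1/2}\|\lesssim L^{-1/2}$, which controls the first term. For the other two, by symmetry it suffices to show that w.h.p.
$$
x^\top Ry\le\eta\,c(x)+2\eta\|y\|_1 \tag{17}
$$
for all $x,y$ in the stated range. Here $\eta=K^CL^{-1/2}$ with $C$ large.

Define
$$
\varphi_i(z)=\max_{|t|\le H_1}\big(tz-\eta\min\{t^2/w_i,|t|\}\big),\qquad\Phi(y)=\sum_i\varphi_i\big((Ry)_i\big).
$$
Then $x^\top Ry\le\eta c(x)+\Phi(y)$. The function $\Phi$ is convex and $\Phi(0)=0$. Also $0\le\varphi_i(z)\le H_1|z|$ for all $z$, and $\varphi_i(z)\le w_iz^2/\eta$ when $|z|\le\eta$.

First fix a vector $y$ with exactly $k$ nonzero coordinates, each equal to $\pm H_1$, where $1\le k\le\lceil n_1/H_1\rceil$. Note that $kH_1\lesssim n$. The variables $z_i=(Ry)_i$ are independent. Each has summands of size $\lesssim1/L$ and variance $\lesssim1/L$, and
$$
\sum_iw_i\,\mathbb Ez_i^2\lesssim kH_1/L .
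$$
Put $\ell=30\log n$ and $\lambda=\ell/(\eta H_1)$. If $|z_i|\le\eta/\ell$, then $\lambda\varphi_i(z_i)\le1$, so $e^{\lambda\varphi_i(z_i)}\le1+2\lambda w_iz_i^2/\eta$. The remaining values contribute at most
$$
\mathbb E\big[e^{\ell|z_i|/\eta}\,\mathbf 1\{|z_i|>\eta/\ell\}\big]\le e^{-\ell}\,\mathbb Ee^{2\ell^2|z_i|/\eta}\le2e^{1-\ell}\le1/n,
$$
by (E1) and the choice of $\eta$. Multiplying over $i$ gives
$$
\mathbb Ee^{\lambda\Phi(y)}\le\exp\Big(1+\frac{2\ell}{\eta^2H_1}\sum_iw_i\mathbb Ez_i^2\Big)\le e^{1+k}.
$$
Thus $\mathbb P[\Phi(y)>\eta kH_1]\le e^{1+k-\ell k}$. There are at most $(2n)^k$ such vectors for each $k$, so w.h.p. $\Phi(y)\le\eta kH_1$ for all of them.

A general $y\ne0$ lies in the convex hull of these vectors with $k=\lceil\|y\|_1/H_1\rceil$. If $k\ge2$, then $\Phi(y)\le\eta kH_1\le2\eta\|y\|_1$. If $k=1$, apply the bound to $H_1y/\|y\|_1$ and use convexity with $\Phi(0)=0$. This proves (17). $\blacksquare$

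## Appendix C. Proof of Theorem 6

The union bound in Lemma 11 does not provide a semidefinite certificate. We add curvature to $\psi$ so that spectral norms and absolute row and column sums can replace it. We also replace the case distinction after (15) by a polynomial identity.

Take $A,B,H,K$ as in (7), but set $\tau=1$. Recall that $\sum_ih_i^2$ and $\sum_jk_j^2$ are at most $Kn$. Put $\varepsilon=H^{-2/3}$, $\sigma=\lceil2KH\rceil$ and $L=K^{C_0r}$, and redefine
$$
\psi''(t)=\frac1{1+\lfloor|t|\rfloor}+\varepsilon\mathbf 1\{|t|<\sigma\},\qquad g_{ij}=1+\varepsilon\min\{h_ik_j,H\},\qquad q_{ij}=\frac L{n\varepsilon^2}=\frac{L(r\mu)^{2/3}}n .
$$
We again have $|\psi'(M_{ij})|\lesssim g_{ij}$ and $\Psi_0\le\Psi(M)\lesssim n$. Rescale as in Appendix B so that $\Psi(M)=\Psi_0$. Since $g_{ij}\le2\varepsilon H$,
$$
b_{ij}\le\frac2{LH},\qquad v_{ij}=\frac{\varepsilon^2g_{ij}^2}{nL}\le\frac{4\varepsilon}{nL}. \tag{18}
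$$
Hence (10) holds, with $\bar h_i=\bar k_j=\omega_{ij}=1$. Lemma 10 gives $W=W^0+W^1$ with $|W^1_{ij}|\lesssim L^{-1/2}\Gamma_{ij}$, where $\Gamma_{ij}=\delta_{ij}/(np_{ij})$.

**The relaxation.** The variables are the elements of $A',B'\in\mathbb R^{n\times r}$, numbers $h_i',k_j'$, and numbers $z_{ij\ell}$ for integers $-\lceil H^2\rceil\le\ell<\lceil H^2\rceil$. Write $M'=A'B'^\top$. Impose
$$
h_i'\pm A'_{ia}\ge0,\qquad H-h_i'\ge0,\qquad Kn-\sum_ih_i'^2\ge0,
$$
the same constraints on $B'$ and $k'$, and
$$
z_{ij\ell}\ge0,\quad\sum_\ell z_{ij\ell}=1,\quad z_{ij\ell}z_{ij\ell'}=0\ \ (\ell\ne\ell'),\quad z_{ij\ell}(M'_{ij}-\ell)(\ell+1-M'_{ij})\ge0 .
$$
An equality counts as two inequalities. The variable $z_{ij\ell}$ indicates the cell $[\ell,\ell+1]$ that contains $M'_{ij}$.

For polynomials $a,b$, write $a\preceq b$ if $b-a$ is a sum of terms of degree at most $C_1r$, each a square times a product of constraint polynomials. Here $C_1$ is a large universal constant. Write $|a|\preceq b$ for $\pm a\preceq b$, and use $\precsim$ when a factor $K^{Cr}$ is allowed on the right, with $C$ independent of $C_0$.

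A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $C_1r$ that respects $\preceq$ and has $\tilde{\mathbb E}1=1$. Let $f$ be the gauge of
$$
\mathcal K=\{\tilde{\mathbb E}M':\ \tilde{\mathbb E}\,\Psi(M')\le\Psi_0\},
$$
where $\Psi(M')$ is read as a polynomial by rule (R3) below. The conditions on $\tilde{\mathbb E}$ are $n^{O(r)}$ linear matrix inequalities of size $n^{O(r)}$. After homogenization, (1) is therefore a semidefinite program of size $n^{O(r)}$.

We use three rules.

- **(R1)** If $|a|\preceq\bar a$ and $|b|\preceq\bar b$, then $|ab|\preceq\bar a\bar b$. This follows from $2(\bar a\bar b-ab)=(\bar a-a)(\bar b+b)+(\bar a+a)(\bar b-b)$.
- **(R2)** An inequality between quadratic forms that holds for all real vectors holds for $\preceq$ after polynomials are substituted. This covers Cauchy–Schwarz and spectral norm bounds.
- **(R3)** A function of $M'_{ij}$ that equals a polynomial $F_\ell$ of degree at most two on each cell is identified with $\sum_\ell z_{ij\ell}F_\ell(M'_{ij})$. Modulo the equality constraints, this identification respects sums and products. Inequalities that hold on every cell then hold for $\preceq$. The reason is that a quadratic which is nonnegative on $[\ell,\ell+1]$ is a square plus a nonnegative multiple of $(t-\ell)(\ell+1-t)$ (Lukács; see Szegő, 1975, Theorem 1.21.1).

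Apart from expansions of $r\times r$ determinants, the products below have boundedly many factors. So all degrees are $O(r)$.

By (R1), $|M'_{ij}|\preceq rh_i'k_j'\preceq rH^2$, so $\mathcal K$ is bounded. It is also convex and symmetric, and it contains $M$ and a positive multiple of each $e_ie_j^\top$. Thus $f$ is a norm.

**Optimality condition.** It suffices to prove
$$
\langle W,M'\rangle\preceq\Delta/2. \tag{19}
$$
Indeed, (R3) gives $\Delta\succeq2c_n\|E\|_F^2$ for some $c_n>0$, and $\tilde{\mathbb E}E_{ij}^2\ge(\tilde{\mathbb E}E_{ij})^2$. The computation in Lemma 9 then gives $\langle Y,X-M\rangle\le-c_n\|X-M\|_F^2$ on $\mathcal K$ and on its closure. Recovery follows as before.

**Concentration.** Redefine $w_i=\min\{h_i,1/\varepsilon\}$ and $\hat w_j=\min\{k_j,1/\varepsilon\}$. Let $\mathcal I$ and $\mathcal J$ be the sets of rows and columns of height at most $L^{1/4}/\varepsilon$. Each of the following holds w.h.p.:
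$$
\begin{aligned}
&\text{(a) }\ \|D_w^{1/2}W^0D_{\hat w}^{1/2}\|\lesssim L^{-1/2},
&&\text{(b) }\ \|W^0_{\mathcal I\mathcal J}\|\lesssim\varepsilon L^{-1/4},\\
&\text{(c) }\ \max_j\sum_{i\notin\mathcal I}|W^0_{ij}|+\max_i\sum_{j\notin\mathcal J}|W^0_{ij}|\lesssim \frac{L^{-1/2}}H,\quad
&&\text{(d) }\ \|\Gamma-\tfrac1n\mathbf 1\mathbf 1^\top\|\lesssim\varepsilon .
\end{aligned}
$$
Bounds (a), (b) and (d) follow from (18) and (E2). The row and column variance sums are $\lesssim1/L$, $\varepsilon^2L^{-1/2}$ and $\varepsilon^2/L$, respectively. For (b) we use $g_{ij}\le1+L^{1/4}k_j$ when $i\in\mathcal I$, and the analogous bound when $j\in\mathcal J$.

For (c), at most $Kn\varepsilon^2L^{-1/2}$ rows lie outside $\mathcal I$, and $\mathbb E|W^0_{ij}|\lesssim\varepsilon H/n$. Each sum therefore has mean $\lesssim L^{-1/2}/H$ and summands $\lesssim1/(LH)$, so Bernstein's inequality applies.

**A certified bilinear bound.** Say that a vector $x$ of polynomials *has cost $\Theta$* if $|x_i|\precsim H$ and there are polynomial vectors $x^s,x^b,\tilde x$ such that:

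- $x=x^s+x^b$ and $|x^b_i|\preceq\tilde x_i$;
- $x_i^b=\tilde x_i=0$ whenever $h_i>1/\varepsilon$;
- $\displaystyle\sum_i\frac{(x_i^s)^2}{w_i}+\sum_i\tilde x_i+\varepsilon\|\tilde x\|_2^2+\frac1n\Big(\sum_i\tilde x_i\Big)^2\precsim\Theta$.

For $y$, use $k_j$ and $\hat w_j$ instead. We claim that if $x$ and $y$ have cost $\Theta$, then
$$
|x^\top Wy|\precsim L^{-1/4}\Theta. \tag{20}
$$

For $W^0$, bound (a) handles $x^{s\top}W^0y^s$. In $x^\top W^0y^b$, the vector $y^b$ is supported on $\mathcal J$. The rows in $\mathcal I$ are handled by (b), because $\varepsilon\|x\|_2^2$ and $\varepsilon\|y^b\|_2^2$ are $\precsim\Theta$. By (c) and $|x_i|\precsim H$, the other rows contribute $\precsim L^{-1/2}\sum_j\tilde y_j$. The term $x^{b\top}W^0y^s$ is treated symmetrically, noting that $y_j^s=y_j$ outside $\mathcal J$.

For $W^1$, bound (d) and $\sum_iw_i,\sum_j\hat w_j\le Kn$ give
$$
\|D_w^{1/2}\Gamma D_{\hat w}^{1/2}\|\lesssim1,\qquad\sum_iw_i(\Gamma\tilde y)_i^2\precsim\frac1n\Big(\sum_j\tilde y_j\Big)^2+\varepsilon\|\tilde y\|_2^2,\qquad\tilde x^\top\Gamma\tilde y\precsim\Theta .
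$$
The first estimate controls $x^{s\top}W^1y^s$, since entrywise domination by a nonnegative matrix bounds the spectral norm. The second controls $x^{s\top}W^1y^b$, using (R2) and $|(W^1y^b)_i|\precsim L^{-1/2}(\Gamma\tilde y)_i$. Its transpose controls $x^{b\top}W^1y^s$. The third controls $x^{b\top}W^1y^b$. This proves (20).

**The columns of $A'$ have cost $n$.** Let $x$ be such a column. Take $x^s_i=x_i$ when $h_i>1/\varepsilon$. Otherwise take $x_i^b=x_i$ and $\tilde x_i=h_i'$. The claim follows from the constraint on $\sum_ih_i'^2$, which also gives $\sum_ih_i'\preceq Kn$.

**The columns of $EB^*$ have cost $\Delta$.** Put $t_i=\lceil2Kh_i\rceil\le\sigma$. For $j$ in the core we have $|M_{ij}|\le t_i/2$, and the definition of $\psi$ gives
$$
\Delta_{ij}\gtrsim\begin{cases}E_{ij}^2/h_i,&|M'_{ij}|\le t_i,\\ |E_{ij}|,&|M'_{ij}|\ge t_i,\end{cases}
\qquad\quad
\Delta_{ij}\gtrsim\begin{cases}\varepsilon E_{ij}^2,&|M'_{ij}|\le\sigma,\\ \varepsilon H|E_{ij}|,&|M'_{ij}|\ge\sigma.\end{cases} \tag{21}
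$$
The first pair follows from (9), and the second from the term $\varepsilon\mathbf 1\{|t|<\sigma\}$ in $\psi''$. For $t\in\{t_i,\sigma\}$, let
$$
T_i(t)=\frac1n\sum_{j\in\mathrm{core}}|E_{ij}|\,\mathbf 1\{|M'_{ij}|>t\}.
$$
Each summand is linear on each cell, because $E_{ij}$ has constant sign on the cells where the indicator is one. By (R1), $0\preceq T_i(t)\precsim h_i+h_i'\precsim H$.

Suppose that $F_{ij}$ is a function of $M'_{ij}$ that is linear on each cell and satisfies $|F_{ij}|\le|E_{ij}|$. Then
$$
\varepsilon\Big(\frac1n\sum_{j\in\mathrm{core}}F_{ij}\Big)^2\precsim\Delta_i. \tag{22}
$$
To see this, split each term at $|M'_{ij}|=\sigma$. The inner part is handled by Cauchy–Schwarz and (21). The outer part is dominated by $T_i(\sigma)$, which is both $\precsim H$ and $\precsim\Delta_i/(\varepsilon H)$. Its square is thus $\precsim\Delta_i/\varepsilon$.

Now let $x_i=\sum_jE_{ij}B^*_{ja}$, so that $|x_i|\precsim h_i+h'_i\precsim H$. If $h_i>1/\varepsilon$, take $x_i^s=x_i$. Then (22) gives $(x_i^s)^2/w_i\precsim\Delta_i$. Otherwise take
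$$
x_i^s=\sum_jE_{ij}B^*_{ja}\,\mathbf 1\{|M'_{ij}|\le t_i\},\qquad\tilde x_i=K^CT_i(t_i).
$$
By (21) and (22), each of $(x_i^s)^2/w_i$, $\tilde x_i$ and $\varepsilon\tilde x_i^2$ is $\precsim\Delta_i$. Finally $\sum_i\tilde x_i\precsim n$, so $\frac1n(\sum_i\tilde x_i)^2\precsim\Delta$. Hence $x$ has cost $\Delta$.

**Validating the optimality condition.** The same arguments apply to $B'$ and $E^\top A^*$. In the notation of (15), inequality (20) gives
$$
|Z_{ab}|\precsim L^{-1/4}n,\qquad|\tilde Z_{ab}|\precsim L^{-1/4}\Delta .
$$
By (8), $|P_{ab}|,|Q_{ab}|\precsim1$. If $x$ is column $b$ of $EB^*$, then
$$
(S-I)_{ab}^2\precsim\frac1{n^2}\Big[\sum_iw_i\sum_i\frac{(x_i^s)^2}{w_i}+\Big(\sum_i\tilde x_i\Big)^2\Big]\precsim\frac\Delta n .
$$
Let $\theta=\det S=\det P\det Q$. Replacing the rows of $I$ by those of $S$ one at a time expresses $1-\theta$ as a combination of the elements of $S-I$. The coefficients are cofactors, and have magnitude $\precsim1$. Hence $(1-\theta)^2\precsim\Delta/n$.

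From $QZP^\top=\tilde Z$ we obtain the polynomial identity
$$
Z=(1-\theta)^2Z+(2-\theta)\operatorname{adj}(Q)\,\tilde Z\,\operatorname{adj}(P)^\top .
$$
By (R1), $|\operatorname{tr}Z|\precsim L^{-1/4}\Delta$. For $C_0$ large enough this gives (19). $\blacksquare$

## Appendix D. Proof of Theorem 7

With probability $1-n^{-\omega(1)}$, every row of $G_1$ and $G_2$ has norm at most $\log n$. With the same probability, in each factor the rows with index $i>n/2$ have a Gram matrix with least eigenvalue at least $n/4$. We work on these events.

**Part 1.** The factors $n^\alpha DG_1$ and $n^\alpha DG_2$ are regular for $\tau=1$, $H=n^\alpha\log n$ and $K=\log^2n$, because $\sum_i(n/i)^\alpha\le n/(1-\alpha)$. Permuting rows preserves regularity. Proposition 8 applies with $q_{ij}=n^{\alpha-1+o(1)}$.

**Part 2.** Let $\pi$ range over the signed permutations of rows and columns, and let $P_\Omega$ set the unobserved elements to zero.

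**Lemma 12.** *Let $F\neq0$ be an $n\times n$ matrix and $t=\max_{i,j}|F_{ij}|$. Suppose that each row and column of $P_\Omega F$ has $\ell_1$ norm at most $t/8$. Then some $X\in(1+4/n)^{-1}\operatorname{conv}\{\pi F\}$ agrees with $F$ on $\Omega$.*

*Proof.* Let $Y$ be supported on $\Omega$, with largest magnitude $|Y_{kl}|=1$, and choose $(i,j)$ with $|F_{ij}|=t$. Let $F'$ be obtained from $F$ by zeroing rows $i,k$ and columns $j,l$, and then placing $tY_{kl}$ at position $(k,l)$.

The matrix $F'$ lies in $\operatorname{conv}\{\pi F\}$. To see this, exchange rows $i,k$ and columns $j,l$, and fix the sign at $(k,l)$ by negating row $k$ if necessary. Multiply row $k$ and column $l$ by a common random sign. Multiply row $i$ (if $i\ne k$) and column $j$ (if $j\ne l$) by further independent signs. The average is $F'$.

Since $\langle Y,F\rangle\le nt/8$,
$$
\langle Y,F'\rangle\ge\langle Y,F\rangle-4\cdot\frac t8+t\ge\Big(1+\frac4n\Big)\langle Y,F\rangle .
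$$
So no linear functional separates $(1+4/n)P_\Omega F$ from $P_\Omega\operatorname{conv}\{\pi F\}$. $\blacksquare$

We apply the lemma to $M^\circ$. With probability $1-o(1)$ we have $t\ge|M^\circ_{11}|\ge1/\log n$, while $|M^\circ_{ij}|\le(ij)^{-\alpha}\log^2n$. Only polylogarithmically many elements exceed $t/\log^2n$, and with probability $1-o(1)$ none of them is observed. In each row and column, the observed $\ell_1$ mass of the other elements has mean at most $n^{\gamma-1-\alpha+o(1)}=o(t)$. By Bernstein's inequality and a union bound, the hypothesis of the lemma holds with probability $1-o(1)$.

Fix such a pair $(M^\circ,\Omega)$, let $X$ be given by the lemma, and let $\pi$ be uniformly random. For a norm $f$, the average $\bar f(F)=\mathbb Ef(\pi F)$ is a norm invariant under signed permutations. Hence $\bar f(X)\le(1+4/n)^{-1}\bar f(M^\circ)$. Also, for every $\pi$,
$$
f(\pi M^\circ)\le t\sum_{i,j}f(e_ie_j^\top)=n^2\bar f(te_1e_1^\top)\le n^2\bar f(M^\circ),
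$$
where the last step follows by averaging over signs. Therefore
$$
\mathbb P_\pi\big[f(\pi X)<f(\pi M^\circ)\big]\ge\frac{\bar f(M^\circ)-\bar f(X)}{n^2\bar f(M^\circ)}\ge\frac4{n^2(n+4)} .
$$
On this event $f$ does not recover $\pi M^\circ$ from the permuted set $\pi\Omega$. The pair $(\pi M^\circ,\pi\Omega)$ has the same law as $(M,\Omega)$, which proves part 2.

**Part 3.** With probability $1-o(1)$,
$$
\frac rn\,\mu_1(M^\circ)\ge\frac{\|G_1^\top e_1\|_2^2}{\|DG_1\|_F^2}\ge n^{-\max\{0,\,1-2\alpha\}-o(1)} .
$$
By (2), the conditional probability of recovery is at most $n^{\gamma-\min\{2,\,1+2\alpha\}+o(1)}=o(1)$. $\blacksquare$

## Appendix E. Concentration Inequalities

**(E1) Scalar Bernstein.** Let $X$ be a sum of independent centered variables, each bounded by $b$, with total variance at most $v$. Then $\mathbb Ee^{\theta X}\le e^{\theta^2v}$ for $|\theta|\le1/b$. Moreover, $\mathbb P[|X|>t]\le2\exp\big(-t^2/(2v+2bt/3)\big)$.

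**(E2) Matrix Bernstein** (Tropp, 2012). Let $R$ have at most $n$ rows and $n$ columns, and independent centered elements bounded by $b$. Suppose that the variances in each row and each column sum to at most $v$. Then $\|R\|\le C(\sqrt{v\log n}+b\log n)$ with probability at least $1-n^{-30}$, for a universal $C$.

**(E3) Symmetrization and contraction** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $\zeta_1,\dots,\zeta_N$ be independent, bounded and nonnegative, and let $s_1,\dots,s_N$ be independent uniform signs. For a bounded set $\mathcal T\subset\mathbb R^N$ and $\theta>0$,
$$
\mathbb E\exp\Big(\theta\sup_{z\in\mathcal T}\Big|\sum_e(\zeta_e-\mathbb E\zeta_e)|z_e|\Big|\Big)\le\mathbb E\exp\Big(4\theta\sup_{z\in\mathcal T}\Big|\sum_es_e\zeta_ez_e\Big|\Big).
$$
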